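# Logarithmic Precision Suffices for Random Orbits of Every Logistic Map

Claude

*Autonomous unpublished manuscript*

**Abstract.** The simulation of the logistic equation in finite precision is studied. Following one prescribed orbit with positive Lyapunov exponent for $N$ steps takes a precision linear in $N$. Here the initial value is instead uniformly distributed on an interval of length at least $\varepsilon$. It is shown that $O(\log(N/\varepsilon))$ bits then suffice, provided the trailing bits are refilled at random in every step. The computed sequence can be coupled with the true orbit so that, with probability at least $1-\varepsilon$, all points agree to within $\varepsilon$. The constant is the same for all parameters $\mu\in(0,4]$, and nothing is assumed about the dynamics. The same conclusion holds for independent additive noise, and for a change of parameter, of size at most $(\varepsilon/N)^C$. As a bound for the whole family, the order $\log N$ is optimal.

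**Keywords:** logistic equation, finite precision, shadowing, stochastic stability, Lyapunov exponent

## 1. Introduction

Let the logistic map $f_\mu(x)=\mu x(1-x)$ on $[0,1]$ be given, with control parameter $\mu\in(0,4]$, and suppose that $N$ points of an orbit are wanted. In the chaotic case every step magnifies the rounding errors, and rigorous software compensates with long significands [13]. Spandl [18] quantified this cost. In his model, the required precision grows by at least $\lambda/\ln 2$ bits per iteration, where $\lambda$ is the Lyapunov exponent of the orbit.

That bound concerns an exactly prescribed initial value. Often only a few digits of the initial value are known, and the task is to produce a typical orbit compatible with them. This paper asks how much precision is needed if the unknown digits are random and the whole computed trajectory must have the right distribution.

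Earlier answers depend on the dynamics. Hammel, Yorke and Grebogi [5] verified by computer that certain numerical logistic orbits stay near true orbits for very long times, and proposed a square-root law for typical chaotic parameters. Stability of the invariant density under noise is known under growth conditions on the derivative along the critical orbit [1, 17]. At Misiurewicz parameters, Dobbs and Korepanov [3] showed that a parameter change $s$ needs time of order $1/|s|$ to affect time averages. Okada and Kijima [14] asked whether chaotic sequences, including logistic ones, can be produced in sublinear space. For a tent map of fixed rational slope, they generate random itineraries exactly in expected space $O(\log^2N)$.

The logistic family also contains maps without an asymptotic measure [6], and maps whose limiting statistics are not computable [16]. For an arbitrary parameter, the Lipschitz estimate justifies a computation with errors of size $\delta$ for only about $\log(1/\delta)$ steps.

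The first main result, Theorem 3.1, extends this time to a fixed power of $1/\delta$, uniformly for all parameters. It assumes an initial value uniform on an interval of length at least $\varepsilon$, and errors of size at most $(\varepsilon/N)^C$ that preserve Lebesgue measure. The perturbed and the true trajectory can then be coupled to agree within $\varepsilon$ for $N$ steps, with probability at least $1-\varepsilon$. The second main result, Theorems 3.2 and 3.3, is that a simple randomized algorithm achieves this with $O(\log(N/\varepsilon))$ bits of memory, and that precision of order $\log N$ is necessary for some parameters. The constant $C$ is not evaluated, so the exponent proposed in [5] is not obtained.

The proof rests on a dichotomy established in Section 2. Either the critical orbit is held in a trap that withstands small errors, or most orbits keep a polynomial distance from the critical point and are contracted at most polynomially. In the second case an error can be absorbed into the unknown digits of the initial value. This is carried out in Section 3.

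## 2. Dynamic behavior of the logistic equation near the critical point

For $\mu\in(1,4]$, the substitution $x\mapsto\mu(\frac12-x)$ turns $f_\mu$ into the *normal form*
$$f(x)=x^2+c,\qquad c=\tfrac\mu2-\tfrac{\mu^2}4\in[-2,\tfrac14).$$
The phase space becomes $D=[-\beta,\beta]$, where $\beta=\mu/2$ is a repelling fixed point. Write $x_i=f^i(x)$ and $c_i=f^i(0)$, and let $|S|$ be the Lebesgue measure of a set $S$. The letter $C$ denotes absolute constants, which may change from line to line. The constants implied by $\lesssim$, $\gtrsim$ and $\asymp$ are absolute too.

The following consequences of the negative Schwarzian derivative of $f$ are standard [11, Chapters II and IV]. Let $h$ be an iterate of $f$, possibly composed with affine maps, which sends an interval diffeomorphically onto $U=(l,l')$. Let $\chi=h^{-1}$.

- The function $|h'|^{-1/2}$ is convex. In particular, on a compact subinterval $|h'|$ attains its minimum at an endpoint. This is the *minimum principle*.
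- The function $|\chi'|^{-1/2}$ is concave. Hence $|\chi'|$ is convex, and for $y<z$ in $U$,
$$\Big(\frac{y-l}{z-l}\Big)^2\le\frac{|\chi'(z)|}{|\chi'(y)|}\le\Big(\frac{l'-y}{l'-z}\Big)^2. \tag{1}$$

Integrating the left inequality gives
$$|\chi'(y)|\le \frac{4\,|\chi(U)|}{\operatorname{dist}(y,\partial U)}. \tag{2}$$
Singer's theorem [11, Section II.6] is also used: every non-repelling periodic orbit of $f$ has a point $p$ such that all points between $0$ and $p$ are attracted to that orbit.

### 2.1. A nest of intervals

This subsection gives a version of the principal nest and the real bounds of Martens [10] and Lyubich [9]. Proofs are included because the constants must be uniform, also in the presence of attracting cycles.

An interval $V=(-v,v)\subseteq D$ is called *nice* if the orbit of $v$ never enters $V$ and lands on a repelling periodic orbit. A component of $f^{-k}(V)$ is a *pullback of order $k$*. Two pullbacks that meet are nested, with the one of higher order inside. A pullback of order $k$ containing $x$ is *univalent* if $f^k$ maps it diffeomorphically onto $V$. Equivalently, for no $i<k$ does the pullback of order $k-i$ containing $x_i$ contain $0$.

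If $k\ge0$ is the time of the first visit of $x$ to $V$, then the pullbacks containing $x_0,\dots,x_{k-1}$ are disjoint from $V$. So the pullback containing $x$ is univalent. It is called an *entry domain*, and $f^k$ on it is an *entry map*.

A first return to $V$ therefore has the form $\pm f^k(x)=\phi(x^2)$, where $\phi$ is an entry map up to translation and sign. The sign is chosen to make $\phi$ increasing. If $0$ returns, let $t$ be its return time and $V'=(-v',v')$ the pullback of order $t$ containing $0$. Returns from $V'$ are called *central*. For them write
$$g(x)=\pm f^t(x)=\phi(x^2),\qquad \chi=\phi^{-1},\qquad a=g(0).$$
Thus $\chi(a)=0$ and $\chi(v)=v'^2$. Put $u_0=v$, and $u_{i+1}=\sqrt{\chi(u_i)}$ as long as $u_i>|a|$. This sequence is constant if $v'=v$ and strictly decreasing otherwise.

Now define nice intervals $V_j=(-v_j,v_j)$, starting from $V_0=(-\beta,\beta)$. Each *level* $V=V_j$ has one of four types and carries a number $w$. The index $j$ is attached to $t,v',w,\dots$ when needed.

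- **End.** The point $0$ does not return to $V$. Put $V'=\emptyset$ and $w=0$. The nest stops.
- **Escape.** Some $u_L$ is at most $|a|$. Put $w=v_{j+1}=u_L$.

In the remaining cases $u_i$ tends to a limit $b\ge|a|$. It is positive, since for $a=0$ one has $\sqrt{\chi(u)}>u$ for small $u>0$. Put $w=b$. Then $g(b)=b$, and $g$ maps $[-b,b]$ into itself. If $a<0$, let $e\in(0,|a|)$ be the solution of $g(e)=-e$.

- **Renormalization.** Here $a<0$ and $g'(e)>1$. Put $v_{j+1}=e$.
- **Sink.** Here $a\ge0$, or $a<0$ and $g'(e)\le1$. The nest stops.

Several facts follow from the construction. The pullbacks of positive order containing $0$ are the intervals $(-u_i,u_i)$, of order $it$, together with possibly further ones inside $V_{j+1}$ at an escape level. Since $g(u_{i+1})=u_i$,
$$g(x)>x\quad\text{for } w<x\le v'. \tag{3}$$
At an escape level this also holds for $x=w$. There $V_{j+1}$ is a pullback of $V$ of order $Lt$, hence nice, and $t_{j+1}>Lt$ if $0$ returns to it.

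At the last two types of level, $g'(b)\ge1$. This follows from (3) if $b<v$ and from niceness if $b=v$. At a renormalization level, therefore, $g'>1$ on $[e,b)$. The orbit of $e$ meets $V$ only in $\pm e$, so $V_{j+1}$ is nice. Whenever the nest continues, $V_{j+1}\subseteq V'$ and $a\notin V_{j+1}$.

Finally let $\hat V_0=2V_0$. Let $\hat V_{j+1}=V_j$ after an escape level and $\hat V_{j+1}=(-|a|,|a|)$ after a renormalization level. Write $\hat V_j=(1+\sigma_j)V_j$.

**Lemma 2.1.** *Let $V=V_j$.*

*(a) Suppose $x_k\in V$ and $|x_i|\ge w$ for $i<k$. Then the pullback of order $k$ containing $x$ is univalent, unless $k\ge t$ and $x_{k-t}\in V'$. In particular it is univalent if $k$ is the first visit to $(-u,u)$ for some $u\in[w,v]$.*

*(b) Every entry map of $V$ extends to a diffeomorphism onto $\hat V_j$.*

*(c) If $0$ returns and $v'<v$, then $\chi<v^2$ on $\hat V_j$.*

*Proof.* (a) A pullback of positive order containing both $0$ and $x_i$ must be one of the intervals $(-u_n,u_n)$. Then $k-i=nt$ and $x_{k-t}\in V'$. In that case $|x_{k-t}|\le|x_k|$ by (3), which is impossible at a first visit to $(-u,u)$.

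(b) The only entry map of $V_0$ is the identity. After an escape level the claim follows from (a).

Now let $j$ be a renormalization level and consider an entry into $V_{j+1}$. By (a), the first visit $y_0$ to $(-b,b)$ is univalent over $V_j$. Let $y_i=g^i(y_0)$, and let $y_n$ be the first of these points in $(-e,e)$. For $0<i<n$ one has $y_i\ge g(e)=-e$. Since $-e$ is fixed, it follows that $y_i\ge e$. The inverse branch $\sqrt\chi$ maps $(a,b)$ onto $(0,b)\subset(a,b)$. So $(a,b)\supseteq\hat V_{j+1}$ pulls back diffeomorphically along $y_n,\dots,y_0$ to a subinterval of $(-b,b)$.

(c) Here $j\ge1$, since $v_0'=v_0$ whenever $0$ returns to $V_0$. If the claim fails, then $v<g(v)<v_{j-1}$. After a renormalization level this is impossible, because the orbit of $v$ meets $V_{j-1}$ only in $\pm v$. After an escape level it is impossible because $v$ reaches $\partial V_{j-1}$ before time $t_j$. ∎

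**Lemma 2.2.** *There is an absolute $\tau\in(0,\frac12)$ such that $\sigma_j\ge2\tau$ for all levels. If $0$ returns to $V_j$, then $v_j'=v_j$ or $v_j'\le(1-\tau)v_j$.*

*Proof.* Suppose $\sigma_j\ge s$ and $v'<v$. By (1), $\chi'$ on $[v,(1+s)v)$ is at least $(s/(2+2s))^2$ times its supremum on $[a,v]$. With Lemma 2.1(c), this gives
$$v\ge(1+\theta(s))\,v' \tag{4}$$
for some $\theta(s)>0$ depending only on $s$. It thus suffices to bound $\sigma_j$ from below.

Put $\sigma=1/20$ and call level $j$ *good* if $\sigma_j\ge\sigma$. Level $0$ is good. Suppose that $j$ is good and $j+1$ exists but is not good. Three cases are considered.

*1st case: $j$ is a renormalization level.* Then $[a,-e]$ has length less than $\sigma e$, and $\chi$ extends at least $\sigma e$ to the left of $a$. The inequality $g'(e)>1$ means $\chi'(-e)<2e$. By (1), $\chi'<8e$ on $[a,-e]$. So $e^2=\chi(-e)<8\sigma e^2$, a contradiction.

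*2nd case: $j$ is an escape level with $a>0$.* Both $a$ and $v'$ exceed $v/(1+\sigma)$, so $d=v-a<\sigma v$. Comparing $[a,v]$ with $[v,v+d]$ by (1) gives
$$\chi(v+d)\ge\big(1+(1+\sigma)^{-2}\big)v'^2>v^2,$$
contrary to Lemma 2.1(c).

*3rd case: $j$ is an escape level with $a<0$.* By (4), $\sigma_{j+1}\ge\theta(\sigma)$. It remains to show that level $j+2$ is good if it exists.

Put $u=v_{j+1}$. The interval $[a,-u]$ has length less than $\sigma u$. Comparing it by (1) with the adjacent interval of equal length on its right gives $\chi(u)\ge\frac54\chi(-u)$. The interval $g(V'_{j+1})$ contains $a$ and misses $V_{j+1}$, so $v_{j+1}'^2\le\chi(-u)$. Also $u^2=\chi(u_{L-1})\ge\chi(u)$. Hence $v_{j+1}\ge(1+\sigma)v'_{j+1}$.

If $j+1$ is an escape level, this makes $j+2$ good. If it is a renormalization level, then $e_{j+1}<|a_{j+1}|\le v'_{j+1}$. So $V_{j+1}$ itself provides the room required in the 1st case, and again $j+2$ is good.

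Thus $\sigma_j\ge\min(\sigma,\theta(\sigma))$ for all $j$. ∎

By (1) and Lemmas 2.1(b) and 2.2, each of the maps $\phi$ has *bounded distortion* on $\phi^{-1}((1+\tau)V)$. That is, the values of $\phi'$ there are comparable, and $|\phi''|\lesssim\phi'^2/v$.

**Lemma 2.3.** *There is an absolute $\eta\in(0,\tau)$ such that the following holds for $V=V_j$.*

*(a) Every entry map has derivative of modulus at least $1$.*

*(b) If $x\in V$ first returns at time $k$, then $\phi'\gtrsim1/v$, and so $|Df^k(x)|\gtrsim|x|/v$.*

*(c) If this return is not central and $|x|>(1-\eta)v$, then $|Df^k(x)|\ge1$.*

*Proof.* (a) This is Guckenheimer's argument [4]. Cut the orbit at the times when its modulus reaches a new minimum. It suffices to treat a point $y\ge v$ and the first $k$ with $|f^k(y)|<y$. Then $y$ lies in the open set
$$\{z>0:\ |f^i(z)|>z \text{ for } 0<i<k,\ |f^k(z)|<z\},$$
because $|f^i(y)|=y$ would make the moduli periodic and never smaller than $y$. The component containing $y$ lies in $[v,\beta]$ by niceness.

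At an endpoint $p$ of this component, one of the inequalities becomes an equality. If $|f^i(p)|=p$ with $0<i<k$, then $|f^k(p)|=|f^{k-i}(p)|\ge p$. So $|f^k(p)|=p$ in every case. Hence $p$ or $-p$ lies on a periodic orbit avoiding $V$. By Singer's theorem this orbit is repelling, since otherwise it would attract $v$. The minimum principle finishes the proof.

(b) For a non-central return, $\phi$ maps a subinterval of $[0,v^2]$ onto $V$. For a central return with $v'<v$, it maps such a subinterval onto $[v,(1+\tau)v]$, by Lemma 2.1(c). If $v'=v$, then $g'(v)>1$. In each case bounded distortion gives the claim.

(c) Take $x>0$. The return $h=\pm f^k$ maps an interval $(p,q)\subseteq(0,v)$ containing $x$ increasingly onto $V$. Suppose $h'(x)<1$. By bounded distortion $v-h(x)\lesssim\eta v$, so $h(x)\ge v/2$ for small $\eta$. Hence $h'\ge3/2$ somewhere in $(p,x)$. Convexity of $h'^{-1/2}$ now yields
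$$h'(y)^{-1/2}>1+\big(1-\sqrt{2/3}\big)(y-x)/v$$
for all $y\ge x$ in the extended domain of $h$. In particular this domain contains $y=q+\tau v>v$, and $h(y)-y\le\eta v-v/C<0$ for small $\eta$. So $h$ is a contraction of $[v,y]$ into itself. This contradicts niceness. ∎

### 2.2. Investigating the contraction along an orbit

The first estimate says that contraction away from the critical point and from sinks is only polynomial. For subexponential estimates of this kind for complex unicritical maps, see [8].

**Proposition 2.1.** *Let $0<r\le2$. If the nest stops at a sink level, assume that $r$ is at least the number $b$ of that level. If $x\in V_0$ and $|x_i|\ge r$ for $0\le i\le k$, then*
$$|Df^k(x)|\ge(r/4)^C\,(k+1)^{-2}.$$

A single level is treated first. The inverse square arises from almost parabolic motion, as in [15].

**Lemma 2.4.** *Let $r$ be as above and $V=V_j$. Put $\rho=\max(r,v_{j+1})$, with $v_{j+1}=0$ if the nest stops, and $R=v/\rho$. Suppose $x_0,x_k\in V$ and $|x_i|\ge\rho$ for $i\le k$. Then*
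$$|Df^k(x_0)|\ge(2R)^{-C}\Lambda^{-2},$$
*where $\Lambda=1+k/t$ if $x_k\in V'$, and $\Lambda=1$ otherwise.*

*Proof.* At a renormalization or sink level, the orbit cannot leave $[-b,b]$ under returns, and each of its returns from there has derivative of modulus at least $1$. This settles the case $v'=v$. So assume $V'\subseteq(1-\tau)V$.

Let $i\le k$ be the last time with $|x_i|\le(1-\eta)v$. All returns starting later are expanding by Lemma 2.3(c). If there is no such $i$, the proof is finished.

Let $k'\le i$ be the last time at which a non-central return arrives, or $k'=0$ if there is none. Then $k'=i$ or $x_{k'}\in V'$, so $|x_{k'}|\le(1-\eta)v$. By Lemma 2.1(a), $f^{k'}$ maps a subinterval of $V$ containing $x_0$ diffeomorphically onto $V$. So $|Df^{k'}(x_0)|\gtrsim1$ by (2).

After time $k'$ comes a maximal run of $n\ge0$ central returns. It is followed by at most one return from $x_i$, with derivative $\gtrsim1/R$, and then by expanding returns. It remains to estimate the run, for $n\ge1$ and outside $[-b,b]$ if $b$ is defined.

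Rescale so that $v=1$. Let $y_l=g^l(|x_{k'}|)$, $\Delta(y)=g(y)-y$ and $\Delta_l=\Delta(y_l)$. Define $y^+$ by $g(y^+)=1+\tau$. By Lemma 2.1(c), $y^+<1$. Together with (3), this shows that $\Delta>0$ on $[y_0,y^+]$.

Since $v'\ge\rho$, one has $1\lesssim\phi'\lesssim R^2$. So for $M=CR^4$,
$$M^{-1}\le g'\le\tau\sqrt M,\qquad |g''|\le M\qquad\text{on }[\rho,y^+].$$
In particular $y^+\ge v'+M^{-1/2}$. The intervals $[y_l,y_{l+1}]$ do not overlap, and $\log g'$ has variation at most $\log R+C$ on $[\rho,v']$. Therefore
$$(g^n)'(y_0)\gtrsim R^{-2}\,\Delta_{n-1}/\Delta_0. \tag{5}$$

If $y_n\ge v'$, then $v'-y_{n-1}\le\Delta_{n-1}$, so $\tau\le\Delta(v')\le(1+M)\Delta_{n-1}$. As $\Delta_0\le1$, the claim follows from (5).

If $y_n<v'$, the run ends at time $k$ with $x_k\in V'$, so $n\le\Lambda$. For $y\in[y_0,v']$, apply Taylor's formula to $\Delta(y+s)>0$ with $s=\sqrt{\Delta(y)/M}$. It gives $\Delta'(y)\ge-2\sqrt{M\Delta(y)}$. Hence $d_l=\sqrt{M\Delta_l}$ satisfies, for $l\le n-2$,
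$$d_{l+1}\ge d_l-d_l^2\qquad\text{and}\qquad d_{l+1}\ge d_l/\sqrt M,$$
the second inequality because $g'\ge1/M$. Use the first if $d_l\le\frac12$ and the second otherwise. In both cases $1/d_{l+1}\le1/d_l+2\sqrt M$. Since $d_0\le\sqrt M$, it follows that $\Delta_{n-1}/\Delta_0\ge(3Mn)^{-2}$. Now apply (5). ∎

*Proof of Proposition 2.1.* The orbit stays in $V_0$. Let $j_1$ be the deepest level visited up to time $k$, with first and last visits at times $p_1$ and $q_1$. If $q_i<k$, let $j_{i+1}<j_i$ be the deepest level visited during $(q_i,k]$, with first and last visits $p_{i+1}$ and $q_{i+1}$ in that period. By Lemma 2.2 there are at most $C\log(4/r)$ such levels.

The segment up to $p_1$ is expanding by Lemma 2.3(a). Lemma 2.4 applies to each segment $[p_i,q_i]$, with numbers $R_i$ and $\Lambda_i$. The segment $[q_i,p_{i+1}]$ is a first return to $V_{j_{i+1}}$, with derivative $\gtrsim R_i^{-1}v_{j_i}/v_{j_{i+1}}$. By telescoping,
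$$\prod_i R_i\le 2/r,\qquad \prod_i v_{j_i}/v_{j_{i+1}}\ge r/2.$$
If $x_{q_i}\in V'_{j_i}$, then $k-q_i<t_{j_i}$, because $q_i$ is the last visit. So in every case $\Lambda_i\le(k-p_i+1)/(k-q_i+1)$, and $\prod_i\Lambda_i\le k+1$. Multiplying the estimates proves the claim. ∎

### 2.3. Investigating close approaches to the critical point

From now on let $N\ge1$ and $K\ge\max(N,K_0)$, where $K_0$ is a sufficiently large absolute constant. Put $r=K^{-A}$, with $A$ fixed in the next proposition, and
$$E=\{x\in D:\ |x_n|<r\text{ for some } 0\le n\le N\}.$$

**Definition 2.1.** The map $f$ is *trapped* if it has

1. a sink level $j$ with $b_j\ge r$, or
2. a renormalization level $j$ with $b_j\le1/K$, such that $0$ returns to $V_{j+1}$ and $v'_{j+1}\ge r$.

**Proposition 2.2.** *There is an absolute constant $A$ such that $|E|\le1/K$ unless $f$ is trapped.*

Call a time $k$ *$j$-fresh* for $x$ if $x$ lies in a univalent pullback of $V_j$ of order $k$. For $S\subseteq V_j$ put
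$$F_j(S)=\int_D\#\{k\le N:\ k\text{ is }j\text{-fresh for }x,\ x_k\in S\}\,dx.$$
Then $F_j(V_j)\le4(N+1)$. The density of $F_j$ is a sum of moduli of derivatives of inverse branches, hence convex. So its even part is nondecreasing in $|y|$. The use of such densities goes back to [12, 7].

The next lemma compares consecutive levels. Related decompositions by critical pullbacks are used in [2] under a large derivative condition.

**Lemma 2.5.** *If $j$ is an escape level and $0$ returns to $V_{j+1}$, then*
$$F_{j+1}(V'_{j+1})\lesssim\sqrt{v_{j+1}/v_j}\;F_j(V_{j+1}).$$

*Proof.* Put $s=t_{j+1}$. Let $G=(-\gamma,\gamma)$ be the pullback of $V_j$ of order $s$ containing $0$. Since $V_{j+1}$ is a pullback of $V_j$ of smaller order, $V'_{j+1}\subseteq G\subseteq V_{j+1}$. Put $S=G\setminus V'_{j+1}$.

The map $\chi_{j+1}$ is defined on $V_j$. By (1) and Lemma 2.2, its derivative on $[v_{j+1},v_j)$ is at least a constant times its supremum on $V_{j+1}$. Hence $\gamma^2-v_{j+1}'^2\gtrsim(v_j/v_{j+1})\,v_{j+1}'^2$, which gives $|S|\gtrsim\sqrt{v_j/v_{j+1}}\,|V'_{j+1}|$. By the monotonicity of the even part of the density, it now suffices to prove
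$$F_{j+1}(S)\le F_j(V_{j+1}). \tag{6}$$

First, points of $S$ need more than $s$ steps to return to $V_{j+1}$. Indeed, for $0<l<s$, the set $f^l(G)$ lies in a pullback of $V_j$ which contains $c_l\notin V_{j+1}$ and does not contain $0$. Such a pullback is disjoint from $V_{j+1}$. Moreover $f^s(S)\subseteq V_j\setminus V_{j+1}$.

Fix $x$. Its first visit to $V_{j+1}$ is $j$-fresh by Lemma 2.1(a). Next let $k$ be a $(j+1)$-fresh time with $x_k\in S$, and let $k'>k+s$ be the following visit to $V_{j+1}$. The claim is that $k'$ is $j$-fresh.

Pull $V_j$ back from time $k'$. By Lemma 2.1(a), this is univalent down to time $k+1$. The pullback $W$ at time $k$ has order greater than $s$ and meets $G$, so $W\subseteq G\subseteq V_{j+1}$. If $W$ contained $0$, the pullback at time $k+s$ would contain both $c_s\in V_{j+1}$ and $x_{k+s}\notin V_{j+1}$. It would then contain all of $V_{j+1}$, contrary to univalence. So $W$ is univalent. As $k$ is $(j+1)$-fresh and $W\subseteq V_{j+1}$, the claim follows.

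Thus there is a $j$-fresh visit to $V_{j+1}$ at or before the first time counted by $F_{j+1}(S)$. There is another one in $(k,k'']$ for any two consecutive counted times $k<k''$. Integration over $x$ proves (6). ∎

*Proof of Proposition 2.2.* Assume $|E|>1/K$ and that there is no sink level with $b\ge r$. Call a level *high* if $v_j>K^3r$.

For a high level let $u=\max(w_j,r)$. Every $x\in E$ has a first visit to $(-u,u)$ by time $N$, and this visit is $j$-fresh. Therefore
$$1/K<F_j((-u,u))\le4(N+1)\,u/v_j,$$
and so $u\ge K^{-3}v_j>r$. Hence
$$w_j\ge K^{-3}v_j>r\qquad\text{and}\qquad F_j(V_j')>1/K. \tag{7}$$
A high level is thus an escape or a renormalization level. In the latter case, bounded distortion gives
$$g'(x)\asymp x/b\quad\text{on }[0,b], \tag{8}$$
so $e\gtrsim b$. In both cases $v_{j+1}\ge K^{-4}v_j$.

Also $t_j\le N$ at a high level. Otherwise all visits to $V_j$ up to time $N$ would be $j$-fresh, and the argument above would apply with $u=r$, giving a contradiction.

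Furthermore $t_{j+1}\ge t_j+t_{j-1}$ whenever these times are defined. Indeed, $c_{t_j}$ lies in $V_j\setminus V_{j+1}\subseteq V'_{j-1}$ and needs $t_{j-1}$ steps to return to $V_{j-1}$. So there are at most $C\log K$ high levels, with $C$ independent of $A$.

Suppose that $p,\dots,q-1$ are escape levels and $q$ is high. Lemma 2.5, the inclusions $V_{j+1}\subseteq V_j'$ and (7) give
$$1/K<F_q(V_q')\le C^{q-p}\sqrt{v_q/v_p}\cdot4(N+1).$$
Consequently $v_q\ge K^{-C_1}v_p$, with $C_1$ independent of $A$.

Set $A=C_1+17$. There is a first level $p$ with $v_p\le1/K$, and it has $v_p\ge K^{-5}$. Let $q\ge p$ be the first level that is not a high escape level. If $q>p$, then $v_{q-1}\ge K^{-C_1-5}$. In any case $v_q\ge K^{-C_1-9}$. So $q$ is high, and it is a renormalization level with $b_q\le1/K$. Finally $v_{q+1}\ge K^{-C_1-13}$, so $q+1$ is high too, and $v'_{q+1}\ge w_{q+1}>r$. Hence $f$ is trapped. ∎

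### 2.4. Investigating the trapped case

**Proposition 2.3.** *There is an absolute constant $B$ with the following property. Let $f$ be trapped and $k,n\le N$. Suppose*
$$|z_0-c_k|\le K^{-B},\qquad |z_{i+1}-f(z_i)|\le K^{-B}\quad(0\le i<n).$$
*Then $|z_i-c_{k+i}|\le3/K$ for all $i\le n$.*

*Proof.* The following error propagation estimate is used. Suppose that all subsegments of a true orbit $y_0,\dots,y_n$, with $n\le N$, have derivative of modulus at most $H\ge1$. Let a sequence $z_i$ have initial error and step errors at most $\zeta\le(2H(N+1))^{-2}$. Then
$$|z_i-y_i|\le2H(N+1)\zeta. \tag{9}$$
Indeed, $z_{i+1}-y_{i+1}$ differs from $2y_i(z_i-y_i)$ by at most $(z_i-y_i)^2+\zeta$, which is at most $2\zeta$ by induction.

Let $j$ be the level from Definition 2.1, so that $v'\ge r$. For $1\le l\le t$ let $T_l$ be the entry domain containing $c_l$. Then $|T_1|\ge r^2$ and $T_t=V$. Proposition 2.1, used with $v$ in place of $r$, gives $|T_l|\ge K^{-C}$ for $l\le\min(t,2N)$. The maps $T_l\to T_{l'}$ have bounded distortion, since entry maps do. As $|f'|\le4$ on $D$,
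$$|Df^{l'-l}(f^l(y))|\le K^C\qquad\text{for }y\in V',\ 0\le l\le l'\le\min(t,2N). \tag{10}$$
Bounded distortion also gives $|g'|\lesssim1$ on $[-b,b]$.

*1st case: $j$ is a sink level.* By (9) and (10), it suffices to bound the derivatives of all iterates of $g$ along the critical orbit by an absolute constant.

If $a\ge0$, this orbit stays in $[0,p]$, where $p$ is the least nonnegative fixed point of $g$, and $g'(p)\le1$. There is a point of $(p,v']$ where $g'>1$. This follows from the mean value theorem if $v'<v$, and from niceness if $v'=v$. So $g'\le1$ on $[0,p]$ by the minimum principle.

If $a<0$, let $h=-g$, and let $z\in(e,b)$ be its zero. Suppose $z\le|a|$. Then $h(z')=z$ for some $z'\in[0,e)$, and $h^2$ maps each of $[z',e]$ and $[e,z]$ increasingly over itself. Since $(h^2)'(z)=0$, the derivative of $h^2$ exceeds $1$ somewhere in $(e,z)$. It is at least $1$ somewhere in $(z',e)$. Convexity then gives $(h^2)'(e)>1$, a contradiction.

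Hence $|a|<z$, and $h$ maps $[0,|a|]$ into itself, exchanging the two sides of $e$. By the minimum principle, $(h^2)'\le1$ on one of these sides. Apart from at most two steps, any segment of the critical orbit consists of such double steps. This gives the required bound.

*2nd case: $j$ is a renormalization level.* Let $e=e_0<e_1<\dots$ be given by $g(e_{i+1})=e_i$. Since $g'>1$ on $[e,b)$, these points tend to $b$. Neither they nor $b$ ever enter $V_{j+1}$. So the interval $-g(V'_{j+1})$, which contains $|a|$, lies in some $(e_i,e_{i+1})$. Its length is $\gtrsim r^2$ by Lemma 2.3(b). Hence
$$b-|a|\ge b-e_{i+1}\gtrsim b-e_i\gtrsim r^2.$$

The function $1-g'^{-1/2}$ is concave and nonnegative on $[e,b]$. Its maximum is $\gtrsim1$, because the mean slope of $g$ there is $(b+e)/(b-e)$, and $e\gtrsim b$ by (8). With $b^*=(b+|a|)/2$, it follows that
$$b^*-g(b^*)=\int_{b^*}^b(g'-1)\gtrsim(b-b^*)^2/b\gtrsim r^4.$$
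So $f^t$ maps $[-b^*,b^*]$ into $[-b^*+\omega,\,b^*-\omega]$ for some $\omega$ with $r^4\lesssim\omega\le b$.

Choose $B$ so large that (9) and (10) give errors at most $\omega$ within a period. Then $z_i$ follows $c_{k+i}$ within $\omega$ until $k+i$ is divisible by $t$. At that time $z_i\in[-b^*,b^*]$. In each later period the sequence follows, within $\omega$, the true orbit of its value at the start of that period. So it comes back to $[-b^*,b^*]$.

Therefore $z_i$ is always within $\omega$ of $f^l([-b,b])$, where $l=(k+i)\bmod t$. This interval contains $c_{k+i}$, and it has length at most $2b$ by Lemma 2.3(a). Hence $|z_i-c_{k+i}|\le3b\le3/K$. ∎

## 3. The algorithm and its complexity

### 3.1. Specifying the algorithm

**Definition 3.1.** Two random sequences $(X_n)_{0\le n\le N}$ and $(Y_n)_{0\le n\le N}$ are *$\varepsilon$-close* if they can be realized on one probability space so that
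$$\Pr\Big(\max_{n\le N}|X_n-Y_n|>\varepsilon\Big)\le\varepsilon.$$

By gluing couplings, closeness satisfies the triangle inequality. The *true orbit from an interval $J$* is the sequence $X_n=f_\mu^n(X_0)$ with $X_0$ uniform on $J$.

The input consists of $\mu$, integers $N,p\ge1$, and a binary fraction $x\in[0,1)$ with $p$ digits. The output is to be $2^{-p}$-close to the true orbit from $[x,x+2^{-p})$. With $\mathrm{ld}$ the binary logarithm and $C_0$ an absolute integer constant, the algorithm is the following.

```
1  Input: mu, x, N, p
2  m  <- C0 * (p + ceil(ld N))
3  nu <- a multiple of 2^(-m) in (0,4) within 2^(-m) of mu
4  y  <- x followed by m - p random bits
5  for n = 0 to N do
6      print y
7      z <- y followed by m new random bits
8      y <- nu * z * (1 - z), truncated to m fractional bits
9  end for
```

Lines 7 and 8 sample, up to a small error, the Markov chain of Ulam's discretization [19]. The analysis covers a wider class of errors.

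**Definition 3.2.** A *$\delta$-perturbation* is a Markov kernel on $\mathbb R$ that preserves Lebesgue measure and moves every point by at most $\delta$. Given such kernels $P_1,\dots,P_N$, the *perturbed orbit from $J$* has $Y_0$ uniform on $J$, and $Y_n$ is obtained by applying $P_n$ to $f_\mu(Y_{n-1})$.

Examples are translations by at most $\delta$, and independent additive noise with any distribution on $[-\delta,\delta]$. Another example replaces a point by a uniform point of its cell in a grid of mesh $\delta$.

### 3.2. Correctness

**Theorem 3.1.** *There is an absolute constant $C$ with the following property. Let $\mu\in(0,4]$, $N\ge1$ and $0<\varepsilon\le\frac12$, and let $J\subseteq[0,1]$ be an interval with $|J|\ge\varepsilon$. If $\delta\le(\varepsilon/N)^C$, then for any $\delta$-perturbations the true and the perturbed orbit from $J$ are $\varepsilon$-close.*

*Proof.* For $\mu\le1$, start both sequences at the same point. Their distance satisfies $d_{n+1}\le d_n+d_n^2+\delta$. So $d_n\le2n\delta$ if $4N^2\delta\le1$, and the claim follows.

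For $\mu>1$, pass to the normal form. This multiplies lengths by $\mu\in(1,4]$, so it suffices to prove the statement there. Put
$$K=\max(K_0,\,97N/\varepsilon^2),\qquad \ell=\tfrac12K^{-B},$$
and assume $\delta\le\ell/K$. The constant $B$ from Proposition 2.3 will be enlarged once.

Let $Y^{(n)}$ be the perturbed orbit with $P_1,\dots,P_n$ replaced by the identity. Then $Y^{(0)}$ is the perturbed orbit and $Y^{(N)}$ is the true one. It suffices to show that $Y^{(n)}$ and $Y^{(n-1)}$ are $97/(K\varepsilon)$-close for $1\le n\le N$.

Remove the critical points of $f^n$ from $f^{-n}((-3,3))\subseteq(-3,3)$. Each remaining component $T$ is mapped diffeomorphically onto an interval $U_T$, with inverse $\chi_T$. Call $x\in J\cap T$ *bad* if $\operatorname{dist}(x_n,\partial U_T)<\ell$. The initial distribution is split into its bad part and its remaining parts in the various $T$. The two sequences are coupled on each part separately.

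*Initial values that are not bad.* For given $T$, the point $x_n$ has density $\rho_T=|\chi_T'|/|J|$ on an interval $S_T$ at distance at least $\ell$ from $\partial U_T$. By (2),
$$\sup\rho_T\le\frac{4|T|}{\ell\,|J|}.$$
Since $\rho_T$ is convex on $S_T$, each of its superlevel sets consists of at most two intervals.

The image under $P_n$ of Lebesgue measure on an interval equals Lebesgue measure on the part of that interval farther than $\delta$ from the ends. Integrating over the superlevel sets shows that $\rho_T\,dy$ and its image under $P_n$ share all but at most $4\delta\sup\rho_T$ of their mass. The total exceptional mass is at most $96\delta/(\ell|J|)\le96/(K\varepsilon)$.

Outside an event of that probability, the sequences can therefore be coupled so that they start in the same $T$ and coincide at time $n$. From then on they follow the same transition rules and are taken equal. Their initial values $x,x'$ satisfy $x_n,x'_n\in S_T$ and $|x_n-x_n'|\le\delta$. Applying (2) to the inverse branch $f^i\circ\chi_T$ gives
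$$|x_i-x_i'|\le24\delta/\ell\le24/K\qquad(i<n).$$

*Bad initial values.* Start both sequences at the same point $x$. As $x_n\in[-2,2]$, the nearby endpoint of $U_T$ is the image of a critical point of $f^n$. So for some $1\le k\le n$, one has $|x_n-c_k|<\ell$, and $f^k$ is monotone between $0$ and $x_{n-k}$.

If $f$ is trapped, Proposition 2.3 applies to both sequences from time $n$ on. They stay within $6/K$ of each other.

If $f$ is not trapped, the claim is that $x\in E$. Suppose otherwise, and put $y_i=x_{n-k+i}$ and $h_i=|y_i-c_i|$. Then $h_0\ge r$ and $h_{i+1}=h_i|y_i+c_i|$. By monotonicity, $y_i$ and $c_i$ do not have opposite signs for $i<k$.

Let $i\le k$ be the last index with $h_i\ge r/N$. If $i<k$, then $h_{i+1}\ge r^2/N$. For $i<l<k$,
$$h_{l+1}\ge2|y_l|\,h_l\Big(1-\frac1{2N}\Big).$$
Proposition 2.1 applies, since there is no sink level with $b\ge r$. It follows that
$$h_k\ge\frac{r^2}{2N}\,|Df^{k-i-1}(y_{i+1})|\ge K^{-C}.$$
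The bound $h_k\ge K^{-C}$ holds for $i=k$ as well. For large $B$ it contradicts $h_k<\ell$. So all bad points lie in $E$, and by Proposition 2.2 they have probability at most $1/(K\varepsilon)$.

Combining the two couplings proves the claim. The condition $\delta\le\ell/K$ follows from $\delta\le(\varepsilon/N)^C$ for a large absolute $C$. ∎

Taking $\varepsilon=\delta^\alpha$ and $N=\lfloor\delta^{-\alpha}\rfloor$ with $\alpha=1/(2C)$ gives a power law for the shadowing time at every parameter.

**Corollary 3.1.** *There are absolute constants $\alpha,\delta_0>0$ such that the following holds for all $\mu\in(0,4]$ and $0<\delta\le\delta_0$. With probability at least $1-\delta^\alpha$, an orbit from $[0,1]$ subject to $\delta$-perturbations stays within $\delta^\alpha$ of some true orbit for $\lfloor\delta^{-\alpha}\rfloor$ steps.*

**Corollary 3.2.** *Let $N,\varepsilon,J$ be as in Theorem 3.1. If $\mu,\nu\in(0,4]$ and $|\mu-\nu|\le(\varepsilon/N)^C$, then the true orbits of $f_\mu$ and $f_\nu$ from $J$ are $\varepsilon$-close.*

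*Proof.* Assume $\nu\le\mu$. If $\mu\le1$, the first estimate in the preceding proof applies. Otherwise let $\psi(x)=\frac12+\frac\nu\mu(x-\frac12)$. A calculation gives
$$\psi\circ f_\nu\circ\psi^{-1}=f_\mu+\frac{(\nu-\mu)(\nu+\mu-2)}{4\mu}.$$
So $\psi$ sends the true $f_\nu$-orbit from $J$ to a perturbed $f_\mu$-orbit from $\psi(J)\subseteq[0,1]$, with $\delta=\mu-\nu$. The map $\psi$ moves points of $[0,1]$ by at most $\delta$. The uniform distributions on $J$ and $\psi(J)$ differ by at most $2\delta/\varepsilon$ in total variation. Apply Theorem 3.1 with $\varepsilon/3$, and enlarge $C$. ∎

### 3.3. Computational complexity

**Theorem 3.2.** *For a sufficiently large absolute constant $C_0$, the output of the algorithm is $2^{-p}$-close to the true orbit from $[x,x+2^{-p})$, for all inputs with $\mu\in(0,4]$. Given $\nu$ and independent fair random bits, it uses $O(p+\log N)$ bits of working memory and $O(N(p+\log N)^2)$ bit operations.*

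*Proof.* Let $(Y_n)$ be the perturbed $f_\nu$-orbit in which each point is redistributed uniformly over its dyadic cell of length $2^{-m}$. By Corollary 3.2 and Theorem 3.1, it is $2^{-p-1}$-close to the true $f_\mu$-orbit if $C_0$ is large.

Couple the algorithm to $(Y_n)$ by letting $y$ and $z$ be the truncations of $Y_n$ to $m$ and $2m$ bits. This can be continued unless $f_\nu(z)$ and $f_\nu(Y_n)$ lie in different cells. That requires $[z,z+2^{-2m})$ to contain a preimage of a grid point. Since $|f_\nu'|\le4$, a cell contains at most ten such preimages. So the coupling fails with probability at most $10N2^{-m}\le2^{-p-1}$. Otherwise the output is within $2^{-m}$ of $(Y_n)$.

Each pass through the loop performs a bounded number of arithmetic operations on numbers of $O(m)$ bits. ∎

The values of $y$ form a Markov chain with $2^m$ states and transition probabilities that are multiples of $2^{-m}$. Its distribution at time $N$ can be computed exactly by $N$ matrix-vector products. Averaging over $x$ gives a deterministic consequence.

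**Corollary 3.3.** *Let $\varphi$ be a fixed Lipschitz function on $[0,1]$, computable in polynomial time. Given access to the digits of $\mu$, the average $\int_0^1\varphi(f_\mu^N(x))\,dx$ can be computed within $\varepsilon$ in deterministic time polynomial in $N/\varepsilon$. The polynomial is the same for all $\mu\in(0,4]$.*

The last theorem shows that the logarithmic precision and the new random bits are both needed.

**Theorem 3.3.**

*(a) Let $p\ge7$ and $N\ge30$. Suppose an algorithm meets the specification of Section 3.1 for all $\mu$, when $\mu$ is supplied only through an arbitrary approximation within $2^{-m}$. Then $m>\mathrm{ld}\,N-4$.*

*(b) Let $\mu=4$. A random sequence that is $\frac1{10}$-close to the true orbit from $[0,1]$ takes at least $2^{N/2-1}$ values. In particular, a deterministic iteration from a random $m$-bit initial state needs $m\ge N/2-1$.*

*Proof.* (a) In normal form, expansion gives
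$$f^3(x)-x=(x^2-x+c)\Big(Q(x)^2+(c+\tfrac74)(x^2+x+c)^2\Big),$$
where $Q(x)=x^3+\frac12x^2+(c-\frac12)x-1-\frac c2$.

For $c=-\frac74$, the polynomial $Q$ has a root $q\in(-0.1,-0.05)$. On $[q,0]$ the map $f^3$ is increasing, fixes $q$ and satisfies $f^3(x)\le x$. So this interval is invariant.

For $c=-\frac74+s$ with $s=15/N\le\frac12$, one has $f^3(x)\le x-s/8$ on $[-\frac12,0]$. Every orbit starting there falls below $-\frac12$ at some time $3i\le N$.

The two corresponding values of $\mu$ differ by at most $s$. Take the initial interval $[\frac12,\frac12+2^{-p})$ in the original coordinate. For the first parameter, all points $x_{3i}$ are below $0.53$. For the second, one of them exceeds $0.625$ by time $N$. No output is $2^{-p}$-close to both orbits. Hence $2^{-m}<15/N$.

(b) Fix a sequence $(y_n)$ that some true orbit follows within $\frac1{10}$. If $|y_n-\frac12|\le\frac1{10}$ and $n<N$, then $y_{n+1}\ge0.74$. So at $N/2$ or more times, the sequence determines on which side of $\frac12$ every such orbit lies. Under the invariant density $1/(\pi\sqrt{x(1-x)})\ge2/\pi$, these sides are independent fair bits. The initial values of such orbits therefore have Lebesgue measure at most $\frac\pi2\,2^{-N/2}$. Covering measure $\frac9{10}$ takes at least $2^{N/2-1}$ sequences. ∎

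## 4. Conclusions

Two tasks in the simulation of the logistic equation have very different costs. A prescribed orbit with positive Lyapunov exponent requires precision linear in the number of steps [18]. A trajectory with a uniformly random initial value can be reproduced in distribution with logarithmic precision, at every parameter, if new random bits are supplied. For this task the ratio of precision to orbit length tends to zero. At $\mu=4$ a linear amount of information is still consumed, but it can be drawn when needed and does not have to be stored.

The result also limits how soon the irregular parameter dependence of the family becomes visible. For a uniform initial value on $[0,1]$, a parameter change of size $\delta$ has only a polynomially small effect on the distribution of trajectories for a fixed power of $1/\delta$ steps. This holds even where the limiting statistics do not exist or cannot be computed.

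The best exponent in Theorem 3.1 is left open. So is the case of maps with several critical points, to which the symmetric nest of Section 2 does not apply.
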